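# On the Limiting Latency, Energy Efficiency and Capacity of Multi-Tenant Storage with Wide Erasure Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a distributed storage system (DSS) with $n$ servers and $R$ data classes. A request of class $i$ goes to $r_i$ random servers, and its unfinished tasks are cancelled once $k_i$ tasks finish. Arrivals are Poisson. Task service times are independent, have continuous distributions, and have a finite moment of some positive order. We let $n\to\infty$ with $(\ln n)^2\ll r_i\ll n/(\ln n)^2$ and $k_i/r_i\to\theta_i\in(0,1)$. For First-Come-First-Serve (FCFS) and preemptive priority scheduling, we determine the limiting stability region up to its boundary. Throughout that region we find the limiting latency of every class and, with zero wake-up latency, the limiting energy efficiency. All three are given by one single-server queue with class deadlines. For one class with Pareto service of index $\alpha$, an interior code rate maximizes the limiting capacity exactly when $\alpha<1+\sqrt2$.

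**Index Terms.** Erasure codes, fork-join queues, redundant requests, priority scheduling, stability, heavy tails, energy efficiency.

## I. Introduction

Erasure coding lets a storage system request more chunks than it needs and abandon the slowest ones. This wastes the time spent on abandoned chunks, but it also cuts long service times short. Which effect dominates depends on how long each chunk has run when it is cancelled, and hence on the queues at all the other servers. With non-exponential service, even the load of the system is therefore not known in advance.

Kumar, Tandon and Clancy [1] introduced a multi-tenant model of this situation and a bits-per-joule measure of its efficiency. They gave latency bounds for exponential service. They studied energy efficiency, heavy tails and the number of redundant requests mainly by simulation. In their experiments an intermediate code rate gave the least latency for Pareto index $1.1$, while latency kept falling with the code rate for index $6$.

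We solve this model in the limit in which each request involves many servers, but only a small fraction of the DSS. Under the assumptions of Section III, our contributions are as follows.

- We give a load parameter whose comparison with $1$ decides stability, under both FCFS and preemptive priority. Mean service times may be infinite.
- At every load below $1$, the latency of class $i$ concentrates at a constant $T_i^*$. One-dimensional equations determine these constants and the energy efficiency.
- For one class, the capacity is an explicit function of the Laplace transform of the service time. For Pareto service, redundancy can raise it exactly when $\alpha<1+\sqrt2$.
- With a second tenant at lower priority, redundancy can raise the capacity for every $\alpha>1$.

## II. Related Work

Latency bounds for coded fork-join queues appear in [1]–[3]. For exponential service, Gardner et al. [4] solve the case $k=1$, and Gao, Iravani and Perry [5] study stability under full redundancy. The stability condition for general service is listed as unknown in [6, Open Problem 1] and [7, Section 3.2].

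The closest work is by Stolyar [8], building on [9]. It treats the multi-class FCFS model with fixed $r_i$ and finite mean service times. It characterizes the stability threshold implicitly, and proves asymptotic independence at all loads under a uniqueness condition, which is verified for increasing hazard rates. Hellemans et al. [10] derive fixed-point equations assuming asymptotic independence. Zubeldia [11] lets $k$ grow, with shifted-exponential slowdowns and dispatching to idle servers. Aktas and Soljanin [12] study the cost and latency of coded Pareto jobs. Our regime differs from that of [8] because $r_i$ grows. In return, we obtain explicit thresholds, need no hazard-rate condition, and cover priorities.

The single-server tools are classical: queues with bounded sojourn time [13] and completion times under interruption [14]. Monotone comparison is central in [8], [9], [15], and our use of blocks and saturation follows [16]. The capacity formula of Section VI coincides with the completion rate of a task restarted at Poisson times, for which the role of a unit coefficient of variation is known [17].

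## III. System Model

Jobs of class $i\in\{1,\dots,R\}$ arrive as independent Poisson processes with rates $\lambda_i$. A job sends one task to each of $r_i$ distinct servers, chosen uniformly at random. It leaves when $k_i$ tasks have finished, and its other tasks are then cancelled at no cost. This describes an $(n,k_i)$ MDS code read with $r_i$ requests, or randomly placed $(r_i,k_i)$ codes.

Task service times are independent. Those of class $i$ are distributed as $X_i$, with distribution function $F_i$ and transform $\hat F_i(s)=\mathrm E e^{-sX_i}$. Throughout, $R$ is fixed, $n\to\infty$, and the following hold.

- **(A1)** $X_i>0$, $F_i$ is continuous, and $\mathrm EX_i^\kappa<\infty$ for some $\kappa>0$.
- **(A2)** The laws $F_i$ and the task rates per server $a_i=\lambda_ir_i/n>0$ do not depend on $n$, and $k_i/r_i\to\theta_i\in(0,1)$.
- **(A3)** $M=\min_i\min(r_i,n/r_i)$ satisfies $M/(\ln n)^2\to\infty$.

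Servers use either FCFS or preemptive-resume priority. In the latter, class $1$ is highest and each class is served in order of arrival. To treat both at once, we divide the classes into *levels*. FCFS has one level, containing all classes. Under priority, each class is a level.

### A. Latency and Energy Efficiency

Start the DSS empty at time $-t$. By Lemma 1 below, all departure times increase with $t$. Their limits define the steady state, as in [15].

**Definition 1.** The DSS is *stable* if, in steady state, all jobs that arrived before time $0$ have left by an almost surely finite time. The steady-state latency of a typical job of class $i$ is denoted by $D_i$.

A chunk of class $i$ has $h_i$ bits. A server draws power $P_{\rm off}$ once it has been idle for time $d_l$, and power $P_{\rm on}>P_{\rm off}\ge0$ otherwise. As in the analysis of [1], the wake-up latency is zero.

**Definition 2.** The *energy efficiency* $\mathcal E$ is the data rate $\sum_i\lambda_ik_ih_i$ divided by the mean total power in steady state.

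## IV. Preliminaries

### A. Comparison with Prescribed Deadlines

In a *deadline system*, job $j$ is cancelled at a prescribed time $d_j$, however many of its tasks have finished. A task *succeeds* if it finishes by $d_j$. Each server then depends only on its own tasks.

Fix a level and a server $v$. Call a time *available* if $v$ then holds no task of a higher level. Let $Y_v$ be the time by which the earlier tasks of the level leave $v$. A task of size $X$, released at time $A$, has potential finishing time $f$ and updates $Y_v$ as follows:

$$
\begin{aligned}
f&=\inf\{t:\ [\max(A,Y_v),t]\text{ contains available time at least }X\},\\
Y_v&\leftarrow\max\{Y_v,\min(f,d_j)\}.
\end{aligned}\tag{1}
$$

The DSS obeys (1) with $d_j$ replaced by the completion time $C_j$, which is the $k_i$-th smallest $f$ among the job's tasks. The recursion is preserved by increasing limits, so it also holds in steady state.

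**Lemma 1.**

(a) In either system, the values $f$ and $Y_v$ do not decrease if we add jobs, remove available time, increase the initial $Y_v$, or delay the releases of the level while keeping their order. The same holds if prescribed deadlines are increased.

(b) Give both systems the same jobs, releases, available times and initial $Y_v$. If every job has at least $k_i$ successes in the deadline system, then $C_j\le d_j$ for all $j$. If every job has fewer than $k_i$, then $C_j>d_j$ for all $j$, and each $Y_v$ is at least as large in the DSS as in the deadline system.

*Proof.* The operations in (1) and the order statistic are monotone. Use induction over the levels, and over the jobs within a level. ∎

### B. The Deadline Queue

The *deadline queue* is one server, with the same scheduling policy, fed by Poisson tasks at rates $a_i$. It cancels a task of class $i$ at age $T_i$. A sufficiently long interval without arrivals, called a *gap*, empties it. The probability that an interval contains no gap decays exponentially in its length, so the queue has a unique stationary version.

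Let $c_i(T)$ be the probability that a task of class $i$ succeeds, and let $p(T)$ be the idle probability. Write $\mathbf 1$ for the indicator vector of the level under consideration.

**Lemma 2.**

(a) The functions $c_i$ and $p$, and the law of the busy period, are continuous in the deadlines and rates.

(b) For $i$ in the level, $c_i(T+z\mathbf 1)$ is nondecreasing in $z$. If $c_j(T)>0$ for all $j$ in the level, then $c_i(T+z\mathbf 1)>c_i(T)$ for $z>0$.

The proof is in Appendix B. For $i$ in the level, put
$$\hat c_i(T)=\lim_{z\to\infty}c_i(T+z\mathbf 1).$$
Here the entries of $T$ within the level may be negative.

### C. Rare Events

A quantity is *negligible* if it is $o(n^{-\beta})$ for every $\beta$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Put $K=\lceil\sqrt M\rceil$. By (A3), $e^{-\gamma K}$ is negligible for every $\gamma>0$.

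**Lemma 3.** Consider an $n$-server deadline system fed by the jobs that arrive in intervals of total length $O(K)$. Let the initial $Y_v$ be deterministic, and let releases and deadlines be deterministic functions of class and arrival time. Fix a level and $\varepsilon>0$.

Suppose that for each class $i$ of the level, each task of a job inserted at any of the level's possible arrival times succeeds with probability at least $\theta_i+\varepsilon$. Then w.o.p. every job of the level has at least $k_i$ successes. If these probabilities are at most $\theta_i-\varepsilon$, then w.o.p. every such job has fewer than $k_i$.

This is also proved in Appendix B.

To control long excursions, call a nonnegative random sequence $(y_u)$ *thin* if for every $q\ge2$ there is a negligible $\epsilon_n$ such that, for large $n$,

$$
\Big\|\Big(\sum_{s\le u<s+t}y_u-\epsilon_nt\Big)^+\Big\|_q\le\epsilon_n\sqrt t
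\quad\text{for all integers }s\text{ and }t\ge1.\tag{2}
$$

Thinness is preserved by finite sums and by summing polynomially many shifts of one sequence.

By the Burkholder and Minkowski inequalities, a sum of $t$ martingale differences with $L^q$ norms at most $\epsilon$ has $L^q$ norm $O(\epsilon\sqrt t)$. Consequently, an $O(K)$-dependent nonnegative sequence with uniformly negligible moments is thin: split it into $O(K)$ subsequences of independent terms.

## V. Main Results

### A. Statements

We first define the *load* of a level.

**FCFS.** If $\sum_ia_i\mathrm EX_i\le1$, set $\rho=0$. Otherwise, let $\varphi>0$ solve $\varphi=\sum_ia_i(1-\hat F_i(\varphi))$, and consider

$$
G'(x)=\sum_{i:\,x<T_i}a_i\big[G(x)-\mathrm EG(x-X_i)\big].\tag{3}
$$

Start with $G(x)=e^{\varphi x}$ for very negative $x$ and solve forward. Choose $T_i$ as the first $x$ at which $\mathrm EG(x-X_i)=\theta_i$, with $T_i=\infty$ if there is none. The load is $\rho=G(\infty)$.

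**Priority.** The loads are defined in order, for as long as the earlier ones are below $1$. Take the deadline queue of classes $1,\dots,i-1$, with the deadlines that solve $c_j=\theta_j$ (these exist by Lemma 4 and are unique by Lemma 2). Let $p_{i-1}$ be its idle probability, $B$ its busy period and $b=\sum_{j<i}a_j$. For $i=1$ we have $p_0=1$ and $b=0$.

If $a_i\mathrm EX_i\le p_{i-1}$, set $\rho_i=0$. Otherwise, let $\varphi,\psi>0$ solve

$$
\psi=\varphi+b\,(1-\mathrm Ee^{-\varphi B}),\qquad \varphi=a_i(1-\hat F_i(\psi)),\tag{4}
$$

and set

$$
\rho_i=\frac{a_i\theta_i\,(1-\hat F_i(\psi))}{p_{i-1}\,\psi\,\hat F_i(\psi)}.\tag{5}
$$

Multiplying all the $\theta_i$ by a constant multiplies $\rho$ by that constant, and $\rho_i$ is proportional to $\theta_i$. Load exactly $1$ is thus a boundary case, about which we make no claim.

**Theorem 1 (Stability).** Assume (A1)–(A3), with FCFS or preemptive priority. If every level has load below $1$, the DSS is stable for all large $n$. If some level has load above $1$ and all higher levels have load below $1$, it is unstable for all large $n$.

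**Theorem 2 (Latency and energy efficiency).** Under the same assumptions, let every level have load below $1$. Then the equations
$$c_i(T)=\theta_i,\qquad i=1,\dots,R,$$
have a unique solution $T^*$. For every $\eta>0$, the probability $\mathrm P(|D_i-T_i^*|>\eta)$ is negligible. Moreover,

$$
\mathrm ED_i\to T_i^*,\qquad
\mathcal E\to\frac{\sum_ia_i\theta_ih_i}{P_{\rm on}-(P_{\rm on}-P_{\rm off})\,p(T^*)\,e^{-d_l\sum_ia_i}}.\tag{6}
$$

**Theorem 3 (Equations for the limits).** In the setting of Theorem 2, $T^*$ and $p(T^*)$ are determined as follows, with $G=0$ on $(-\infty,0)$.

- *FCFS.* $G$ solves (3) on $[0,\infty)$, with $G(\infty)=1$ and $\mathrm EG(T_i-X_i)=\theta_i$ for all $i$. Then $p(T^*)=G(0)$.

- *Priority.* For class $i$, let $\Gamma(y)$ be $y$ plus the sum of a Poisson$(by)$ number of independent copies of $B$. Then $(T_i,p_i)$ solves

$$
\begin{aligned}
G(x)&=p_i\big(1+b\,\mathrm E\min(B,x)\big)+a_i\int_0^xG(x-y)\,\mathrm P(\Gamma(X_i)>y)\,dy,\\
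p_{i-1}&=p_i+a_i\int_0^\infty\mathrm P(X_i>y)\,\mathrm EG(T_i-\Gamma(y))\,dy,\\
\theta_i&=\mathrm EG(T_i-\Gamma(X_i)),
\end{aligned}\tag{7}
$$

and $p(T^*)=p_R$.

The loads enter the proofs only through the next lemma. For a given level, let $p_-$ be the idle probability of the deadline queue of the higher levels, with $p_-=1$ if there are none.

**Lemma 4.** Fix a level, with the higher deadlines solving $c_j=\theta_j$.

(a) If its load is below $1$, the equations $c_i(T)=\theta_i$ for this level have a solution.

(b) If its load is above $1$, then $\sum_ia_i\mathrm EX_i>p_-$, the sum being over the level, and some $T$ satisfies $\hat c_i(T)<\theta_i$ throughout the level. These inequalities survive small changes in the rates and the higher deadlines.

### B. Proof of Theorem 3 and Lemma 4 for FCFS

The priority case is in Appendix A. Uniqueness of $T^*$ is proved in Section V-C.

An arrival of class $i$ changes the workload $V$ of the deadline queue to $\max\{V,\min(V+X_i,T_i)\}$. It crosses $x$ upward exactly when $x<T_i$ and $V\le x<V+X_i$. Equating the rates of upward and downward crossings gives (3) for $G(x)=\mathrm P(V\le x)$. Also, $c_i(T)=\mathrm EG(T_i-X_i)$.

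The right side of (3) is linear and bounded in the supremum norm of the past of $G$. By Gronwall's inequality, solutions are unique and depend continuously on their initial history and on the rates. This proves the FCFS part of Theorem 3.

Suppose now that $\sum_ia_i\mathrm EX_i>1$. Below the smallest deadline, (3) integrates to
$$
G(x)=G(0)+\int_0^xG(x-y)\sum_ia_i\mathrm P(X_i>y)\,dy.
$$
The kernel times $e^{-\varphi y}$ is a probability density with finite mean. By the key renewal theorem, the solution on $[0,\infty)$ is asymptotic to a positive multiple of $e^{\varphi x}$. Shift the deadlines by $z$, rescale $G$, and let $z\to\infty$. Continuous dependence on the history gives

$$
\hat c_i(T)=\frac{\mathrm E\hat G(T_i-X_i)}{\hat G(\infty)},\tag{8}
$$

where $\hat G$ solves (3) and equals $e^{\varphi x}$ below $\min_iT_i$. This expression is continuous in the rates.

Take the deadlines from the definition of $\rho$.

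- If all are finite, (8) gives $\hat c_i=\theta_i/\rho$.
- If some $T_i=\infty$, then $\rho\le\theta_i<1$. Replace the infinite deadlines by $L$. As $L\to\infty$, $\hat c_j$ tends to $1$ for those classes and to $\theta_j/\rho$ for the others.

This proves (b). It also shows that if $\rho<1$, some finite $T$ has $c_i(T)>\theta_i$ for all $i$.

Such a $T$ exists when $\sum_ia_i\mathrm EX_i\le1$ as well. Raise the rates until this sum barely exceeds $1$, which can only reduce $c_i$. Equal deadlines then give $\hat c_i=\hat F_i(\varphi)$, which is close to $1$.

Finally, minimize $\sum_iT_i$ over the nonempty closed set $\{T\ge0:c_i(T)\ge\theta_i\text{ for all }i\}$. If $c_i>\theta_i$ at the minimum, we could decrease $T_i$ slightly, since this does not reduce any $c_j$ with $j\ne i$. Hence equality holds for all $i$, proving (a). ∎

### C. Proof of Stability and of Theorem 2

Let $T^*$ be any solution of $c(T)=\theta$. One exists by Lemma 4. We prove by induction over the levels that each level is stable and has the following two properties for every $\eta>0$.

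- **(L)** W.o.p., none of its jobs arriving in $[0,1]$ has latency below $T_i^*-\eta$.
- **(U)** Call a job *overdue* while it is present at an age above $T_i^*+\eta$. The indicators that some job of the level is overdue during $[u,u+1]$, for $u\in\mathbb Z$, form a thin sequence.

Fix a level and assume these statements for all higher levels, which are in steady state.

**Step 1: Trials.** On this level put $T=T^*+\eta\mathbf 1$, and let $T_{\max}$ be its largest deadline. By Lemma 2, there are $\eta',\varepsilon>0$ and $\delta\in(0,1)$ such that $c_i\ge\theta_i+\varepsilon$ when the higher deadlines are $T_j^*+\eta'$ and the rates of the level are $a_i/(1-\delta)$.

Call an integer $u$ *regular* if both of the following hold.

- No higher job is present at an age above $T_j^*+\eta'$ during $[u-K,u+K]$.
- In each of $[u-K,u]$ and $[u,u+K]$, every server has a gap in its higher-level arrivals of length $\max_jT_j^*+\eta'+1$.

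For the top level, every $u$ is regular. By (U) and the exponential bound on gaps, the indicators of irregularity are thin.

If $u$ is regular, every server has at least one unit of available time in $[u,u+K]$. On that interval, its available times also include those of the deadline system that has deadlines $T_j^*+\eta'$ and starts empty at $u-K$. Indeed, both are empty after the first gap, and Lemma 1 applies from then on.

A *trial at $u$* releases jobs of our level into this deadline system. The releases form Poisson streams on a bounded interval starting at $u$, with task rates at most $a_i/(1-\delta)$. Each job has its deadline $T_i$ after its release. The trial *passes* if every job has at least $k_i$ successes.

Adding tasks turns each server of a trial into the stationary deadline queue above. So every task succeeds with probability at least $\theta_i+\varepsilon$, and the trial passes w.o.p. by Lemma 3.

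Suppose that $u$ is regular, the trial passes, earlier jobs of the level have left by $u$, and no job is released before its true arrival. Then, by Lemma 1, these jobs also meet their deadlines in the DSS.

**Step 2: Stability.** Start the level empty at time $0$. Fix an integer $\tau\ge(T_{\max}+1)/\delta$. Block $m\ge1$ consists of its jobs arriving in $((m-1)\tau,m\tau]$. We construct integer times $U_m$ by which the first $m$ blocks have left, starting from $U_0=0$.

From time $\max(U_{m-1},m\tau)$, wait for the first regular integer $u_m$. Run a trial at $u_m$, releasing the job that arrived at $(m-1)\tau+t$ at time $u_m+(1-\delta)t$. If it passes, the block has left by $U_m=u_m+\tau-1$.

If it fails, continue from $u_m+\tau-1$ in rounds. Each round waits for a regular integer and then lasts $K$ time units, so it gives every server a unit of available time. Let $X_{(k),j}$ be the $k_i$-th smallest task size of job $j$. The oldest remaining job $j$ needs at most $\lceil X_{(k),j}\rceil$ rounds. Hence $Z_m=\sum_{j\text{ in block }m}\lceil X_{(k),j}\rceil$ rounds suffice, and we let $U_m$ be the end of the last one.

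For a fixed integer $\ell$, Markov's inequality applied to the $\ell$-subsets of tasks gives
$$
\mathrm P(X_{(k),j}>x)\le\frac{\binom{r_i}{\ell}}{\binom{r_i-k_i+1}{\ell}}\,\mathrm P(X_i>x)^\ell=O(x^{-\kappa\ell}).
$$
Thus, for large $n$, each moment of $Z_m$ is at most polynomial in $n$.

Charge the time spent outside trials to the sequence
$$
y_u=\mathbb 1\{u\text{ irregular}\}+\sum_m\mathbb 1\{u_m=u,\ \text{trial }m\text{ fails}\}\,KZ_m.
$$
We claim that $y$ is thin. The $u_m$ are distinct, and $u_m$ is determined by the higher-level input and the earlier blocks. Condition on all higher-level input and on the blocks with $u_m<u$. A block tried at $u$ still has its original law. So the conditional $q$-th moment of the second term is at most
$$
g_q(u)=\mathrm E\big[(KZ)^q\,\mathbb 1\{\text{a fresh block fails its trial at }u\}\ \big|\ \text{higher-level input}\big].
$$
By Cauchy–Schwarz, $\mathrm Eg_q(u)$ is negligible. The sequence $g_1(u)$ is $O(K)$-dependent and satisfies $g_1^q\le g_q$, so it is thin. The second term of $y_u$ is therefore at most $g_1(u)$ plus a martingale difference with negligible moments. This proves the claim.

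Define the lag $\Lambda_m=U_m-(m+1)\tau+1\ge0$, and suppose that $\Lambda_m>x$ for an integer $x\ge0$. Let $m-j$ be the last block up to $m$ with $U_{m-j-1}\le(m-j)\tau$. The interval $[(m-j)\tau,(m+1)\tau+x)$ is then filled by trials, rounds and waits for regular integers. Trials take at most $(j+1)(\tau-1)$ of it. Hence

$$
\sum_{(m-j)\tau\le u<(m+1)\tau+x}y_u\ \ge\ x+j+1.\tag{9}
$$

The interval has length at most $\tau(x+j+1)$. By (2) and Markov's inequality, (9) has probability at most a negligible factor times $(x+j+1)^{-q/2}$. Taking $q$ large and summing over $j$ and $x$ shows that all moments of $\Lambda_m$ are negligible, uniformly in $m$.

We also need the indicators $\mathbb 1\{\Lambda_m>0\}$ to be thin. Put
$$
\bar y_m=\sum_{m\tau\le u<(m+1)\tau}y_u,\qquad Q_m=\max_{0\le j<m}(\bar y_{m-j}+\dots+\bar y_m-j),\qquad Q_0=0.
$$
The moments of $Q_m$ are negligible by the same argument. By (9), $\Lambda_m>0$ implies $Q_m>0$. Since $Q_m=(Q_{m-1}-1)^++\bar y_m$,
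$$
\sum_{m_0<m\le m_1}\mathbb 1\{Q_m>0\}\le Q_{m_0}+\sum_{m_0<m\le m_1}\bar y_m,
$$
which gives thinness.

Let $\Lambda_m^*$ be the steady-state time beyond $(m+1)\tau-1$ needed to clear the jobs of the level that arrived by $m\tau$. The bounds above are uniform in the starting time. By monotone convergence, $\Lambda_m^*$ has negligible moments and $\mathbb 1\{\Lambda_m^*>0\}$ is thin. In particular, the level is stable.

**Step 3: Property (U).** Put $t_1=\tau/\delta+T_{\max}$. Run a trial at $(m+1)\tau$ with the jobs arriving at $m\tau+t$, for $0<t\le t_1+\tau+2$. Release each at time
$$m\tau+\max\{t,\ \tau+(1-\delta)t\}.$$
For $t\ge\tau/\delta$ this is the true arrival time.

Suppose that $\Lambda_m^*=0$, the integer $(m+1)\tau$ is regular, and the trial passes. Then no job of the level is overdue during $[m\tau+t_1,\ m\tau+t_1+\tau+2]$. Every unit interval lies in one of these windows. The indicators of failure of the three conditions are thin, the last by $O(K)$-dependence. This proves (U).

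**Step 4: Property (L).** Now put $T=T^*-\eta\mathbf 1$ on the level, with $\eta$ small. By Lemma 2, there are $\eta',\delta,\varepsilon>0$ such that $c_i\le\theta_i-2\varepsilon$ when the higher deadlines are $T_j^*-\eta'$ and the rates of the level are $a_i/(1+\delta)$.

Consider the deadline system in which the higher levels start empty at $-K$ with these deadlines. For our level set $Y_v=0$. Release the job arriving at $t\in[0,T_{\max}/\delta+1]$ at time $t-(T_{\max}-\delta t)^+$, with its deadline $T_i$ after release.

These releases start at $-T_{\max}$ and have rates at least $a_i/(1+\delta)$. Delete tasks at random to reach exactly those rates. Then replace the condition $Y_v=0$ by stationary tasks released before $-T_{\max}$, all of which leave by time $0$. Both changes help an inserted task. Except with exponentially small probability, the higher levels agree with their stationary version from $-T_{\max}$ onward. So the inserted task succeeds with probability at most $\theta_i-\varepsilon$ for large $n$.

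By Lemma 3, w.o.p. every job has fewer than $k_i$ successes. By (L) for the higher levels, w.o.p. the DSS has no more available time than this system over the relevant interval. Its releases are also later, and nonnegative. By Lemma 1, every job therefore leaves after its deadline. For $t\ge T_{\max}/\delta$ the deadline is $t+T_i^*-\eta$. Stationarity now gives (L) and completes the induction.

**Step 5: The limits.** The number of jobs arriving in a unit interval has moments polynomial in $n$. By Cauchy–Schwarz, (L) and (U) therefore make $\mathrm P(|D_i-T_i^*|>\eta)$ negligible. Jobs of block $m$ have latency at most $2\tau+\Lambda_m^*$, so the same inequality gives $\mathrm ED_i\to T_i^*$. Since $T^*$ was an arbitrary solution, it is unique.

By (L), (U) and Lemma 1, the busy indicator of a server at time $0$ lies w.o.p. between those of the deadline queues with deadlines $T_i^*-\eta$ and $T_i^*+\eta$. By Lemma 2, its idle probability tends to $p(T^*)$.

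A server is in the low-power state at time $0$ exactly when it was idle at $-d_l$ and has received no task since. The probability of this tends to $p(T^*)e^{-d_l\sum_ia_i}$. The data rate per server tends to $\sum_ia_i\theta_ih_i$, which proves (6). ∎

### D. Proof of Instability

Consider the first level with load above $1$. The higher levels satisfy (L). Take $T$ from Lemma 4(b), shifted so that its largest entry in the level is $0$, and let $T_{\min}$ be its smallest entry there.

Choose $\eta',\varepsilon>0$ and $\delta\in(0,1)$ so that, with higher deadlines $T_j^*-\eta'$, we have $\hat c_i(T)\le\theta_i-2\varepsilon$ at rates $a_i/(1+\delta)$, and

$$
\sum_ia_i\mathrm EX_i>(1+\delta)p_-.\tag{10}
$$

Blocks now consist of the level's arrivals in successive intervals of length $K$.

*Claim.* Fix an integer $u$, and give a fresh block to the DSS, with all its jobs released and all $Y_v=u$. Then w.o.p. every server ends with $Y_v\ge u+(1+\delta/2)K$.

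Use the deadline system whose higher levels start empty at $u-K$ with deadlines $T_j^*-\eta'$. Give the job at position $t\in(0,K]$ of the block the deadline $u+(1+\delta)t+T_i$.

Compare one server with the stationary deadline queue at rates $a_i/(1+\delta)$ and deadlines $T+2K\mathbf 1$. In that queue, the corresponding tasks are released by time $u$, and all earlier tasks of the level leave by $u$. So each task succeeds with probability at most $\hat c_i(T)+o(1)$. By Lemmas 1 and 3 and (L), it suffices to prove the claim for the deadline system.

Suppose that a server of the deadline system ends with $Y_v<u+(1+\delta/2)K$. Let $t$ be the position of its last unsuccessful task, with $t=0$ if there is none. After that task, $Y_v\ge u+(1+\delta)t+T_{\min}$. So $K-t$ is at least a constant times $K$. All tasks with positions in $(t,K]$ were then served in full, between times $\max\{u,\ u+(1+\delta)t+T_{\min}\}$ and $u+(1+\delta)K$.

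By (10), their total size exceeds the available time in this interval, except with probability $e^{-\Omega(K)}$. This follows from Chernoff's bound for the compound Poisson input, with sizes truncated, and for the alternating idle and busy periods of the higher levels. A union bound over the servers and over $\lfloor t\rfloor$ proves the claim.

Now delete the level's jobs that arrive before time $0$ and release all the others at time $0$. By Lemma 1 this only advances their departures. Let $t_m$ be $\min_vY_v$ after $m$ blocks, with $t_0=0$. Call block $m$ *exceptional* if the conclusion of the claim fails for it at $u=\lfloor t_{m-1}\rfloor$. Every other block satisfies
$$t_m\ge t_{m-1}+(1+\delta/2)K-1.$$

Choose $x_0>0$ with $F_i(x_0)<\theta_i$ for all $i$. With probability at least $1/2$, every job of a block has $X_{(k),j}>x_0$ and every server receives a task larger than $x_0$. In that case $t_m\ge t_{m-1}+x_0$, whatever the available times. So, given the higher-level input, each integer $u$ equals $\lfloor t_{m-1}\rfloor$ for $O(1)$ values of $m$ on average.

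Block $m$ is independent of that input and of $t_{m-1}$. By the claim, the expected number of exceptional blocks with $t_{m-1}\le t$ is therefore at most $t+1$ times a negligible quantity. For large $n$,
$$
\limsup_{t\to\infty}\frac{\mathrm E\,\#\{m:t_m\le t\}}{t}<\frac1K.
$$
If the DSS were stable, $(t_m-mK)^+$ would be tight in $m$, and the lower limit of this ratio would be at least $1/K$. This contradiction proves Theorem 1. ∎

## VI. Quantitative Results and Discussion

### A. Impact of Coding with Exponential Service

Let all $X_i$ be exponential with rate $\mu$, under FCFS, and put $H(x)=\mathrm EG(x-X_1)$. Then $H'=\mu(G-H)$, and (3) shows that $G-\mu^{-1}\sum_ja_j\min(H,\theta_j)$ is constant. In particular $\rho\le\sum_ja_j\theta_j/\mu$. If this sum is below $1$, Theorem 3 gives

$$
T_i^*=\int_0^{\theta_i}\frac{dy}{\mu(1-y)-\sum_ja_j(\theta_j-y)^+},\qquad p(T^*)=1-\sum_j\frac{a_j\theta_j}{\mu}.
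$$

### B. Impact of General Service Time

For one class, $a\theta$ is the rate of useful chunks per server. When $a\mathrm EX>1$, we have $\rho=\theta/\hat F(\varphi)$, and $a=\varphi/(1-\hat F(\varphi))$ increases with $\varphi$. Theorem 1 therefore gives the stability threshold $a\theta=C(\theta)$, where

$$
C(\theta)=\frac{s\hat F(s)}{1-\hat F(s)},\qquad \hat F(s)=\theta.\tag{11}
$$

Without redundancy the threshold is $1/\mathrm EX$.

At the threshold, $c(T)<\hat c=\theta$ for every finite $T$, by Lemma 2. So as $a\theta\uparrow C(\theta)$, we have $T^*\to\infty$. The exponential growth of $G$ then gives $p(T^*)\to0$, and the efficiency in (6) tends to $hC(\theta)/P_{\rm on}$. The same code rate thus maximizes the capacity and the energy efficiency at full load.

**Corollary 1.** Let $\mathrm P(X>x)=x^{-\alpha}$ for $x\ge1$.

- If $\alpha\ge1+\sqrt2$, then $C(\theta)<1/\mathrm EX$ for all $\theta\in(0,1)$, and $C(\theta)\to1/\mathrm EX$ as $\theta\to1$.
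- If $0<\alpha<1+\sqrt2$, then $C$ has a unique maximizer $\theta^*\in(0,1)$, and $C(\theta^*)>1/\mathrm EX$.

*Proof.* By (11), $C\to1/\mathrm EX$ as $\theta\to1$. Since $\theta\le e^{-s}$, we have $C\to0$ as $\theta\to0$. For $\alpha\le1$, clearly $C>0=1/\mathrm EX$.

For $\alpha>1$, put $m=\mathrm EX$ and $g(x)=\mathrm P(X>x)-e^{-x/m}$. Then $C-1/m$ has the opposite sign to $I(s)=\int_0^\infty e^{-sx}g(x)\,dx$. We have $\int g=0$ and $\int xg=\mathrm EX^2/2-m^2$. The latter is positive, possibly infinite, exactly when $\alpha<1+\sqrt2$. In that case $I(s)<0$ for small $s$.

Let $\alpha\ge1+\sqrt2$. The function $g$ is positive on $(0,1]$ and for large $x$. Since $x/m-\alpha\ln x$ is strictly convex, $g$ is negative on exactly one interval $(x_1,x_2)$. Let $A-A'x$, with $A'>0$, be the line that agrees with $e^{-sx}$ at $x_1$ and $x_2$. By convexity, $e^{-sx}-A+A'x$ has the sign of $g$. Hence $I(s)>-A'\int xg\ge0$.

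It remains to prove uniqueness. Let $C^*$ be the maximum of $C$. The Laplace transform of $F'(x)-C^*\mathrm P(X>x)$ is nonpositive and has a zero of multiplicity at least two at each maximizer. The hazard rate is $0$ below $1$ and $\alpha/x$ above, so this function has at most two sign changes. A Laplace transform has no more zeros inside its domain of convergence, counted with multiplicity, than the function has sign changes [18, Part V, Problem 80]. So there is only one maximizer. ∎

The indices $1.1$ and $6$ simulated in [1] lie on opposite sides of this threshold. Those simulations used ten servers and full redundancy, so the agreement is qualitative.

### C. Impact of Sharing among Tenants

Call $\sum_ia_i\theta_i\mathrm EX_i$ the *useful load*. Without redundancy, a stable system has useful load below $1$. By (11) and Corollary 1, the threshold is also at most $1$ for a single exponential tenant, and for a single Pareto tenant with $\alpha\ge1+\sqrt2$.

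**Corollary 2.** Let class $1$ be Pareto with any index $\alpha>1$, with preemptive priority over an exponential class $2$ of mean $1$. Under (A2) and (A3), there are rates $a_i$ and code rates $\theta_i$ with useful load above $1$ for which the DSS is stable for all large $n$.

*Proof.* Choose $x>\alpha$ and $\theta_1=F_1(x)$. As $a_1\to0$, we have $c_1(T)\to F_1(T_1)$, so $T_1^*\to x$ and
$$
\frac{1-p_1}{a_1}\to\mathrm E\min(X_1,x)=\frac{\alpha-x^{1-\alpha}}{\alpha-1}<\theta_1\mathrm EX_1.
$$
Thus $a_1\theta_1\mathrm EX_1+p_1>1$ for small $a_1$. By (5), $\rho_2<1$ whenever $a_2\theta_2<p_1$. Take $a_2\theta_2$ close to $p_1$. ∎

## VII. Conclusions

Under (A1)–(A3), with FCFS or preemptive priority, cancellation acts on each server as a fixed deadline for each tenant. The deadlines settle where the fraction of successful tasks equals the code rate. This determines latency and energy efficiency, and the behavior at very long deadlines determines capacity. The results do not cover bounded $r_i$, full redundancy $r_i=n$, non-preemptive priority, positive wake-up latency, or load exactly $1$.

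## Appendix A: Theorem 3 and Lemma 4 for Priority Scheduling

The higher classes alternate between exponential idle periods of rate $b$ and independent busy periods distributed as $B$. Hence $p_{i-1}=1/(1+b\mathrm EB)$. From an available instant, the time needed to collect $y$ units of available time is $\Gamma(y)$, and $\mathrm Ee^{-\varphi\Gamma(y)}=e^{-\psi y}$ with $\psi$ as in (4).

Let $t+V(t)$ be the first available instant from $t$ onward by which all class-$i$ tasks that arrived by $t$ have left. Given the class-$i$ input, this is a stopping time at which the higher classes are idle, so they start afresh there.

The process $V$ falls at unit rate while positive. It crosses a level $x<T_i$ upward in two ways:

- a task of class $i$ arrives and $V\le x<V+\Gamma(X_i)$;
- $V=0$ and a higher-class busy period longer than $x$ begins.

So $G(x)=\mathrm P(V\le x)$ satisfies $G(0)=p_i$ and
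$$
G'(x)=a_i\big[G(x)-\mathrm EG(x-\Gamma(X_i))\big]+bp_i\,\mathrm P(B>x),\qquad 0<x<T_i.
$$
Integration gives the first line of (7).

Up to null events, a task receives more than $y$ units of service exactly when $X_i>y$ and $V+\Gamma(y)\le T_i$. Class $i$ occupies the server for a fraction $p_{i-1}-p_i$ of the time. This gives the second line, which determines $p_i$ for each $T_i$. The right side of the third line is $c_i(T)$. This proves Theorem 3.

Suppose that $a_i\mathrm EX_i>p_{i-1}$, that is, $a_i\mathrm E\Gamma(X_i)>1$. By strict concavity, (4) has a unique positive solution. The function $G/p_i$ defined by the first line of (7) does not depend on $T_i$. By the key renewal theorem, $e^{-\varphi x}G(x)/p_i$ is bounded and tends to a positive constant.

Divide $c_i(T)=\mathrm EG(T_i-\Gamma(X_i))$ by the second line of (7), and let $T_i\to\infty$. Dominated convergence gives
$$
\hat c_i=\frac{p_{i-1}\hat F_i(\psi)}{a_i\int_0^\infty\mathrm P(X_i>y)e^{-\psi y}\,dy}=\frac{\theta_i}{\rho_i}.
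$$
By Lemma 2(a), this is continuous in the rates and the higher deadlines. This proves Lemma 4(b).

If $\mathrm EX_i<\infty$ and $a_i\mathrm EX_i\downarrow p_{i-1}$, then $\psi\to0$ and $\hat c_i\to1$. By monotonicity in $a_i$, we get $\hat c_i=1$ whenever $a_i\mathrm EX_i\le p_{i-1}$. Thus $\rho_i<1$ always gives $\hat c_i>\theta_i$. Since $c_i$ is continuous and vanishes at $T_i=0$, Lemma 4(a) follows. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* (a) Couple different rates by rescaling the arrival times. A given task is affected only by the finitely many tasks between the surrounding gaps. Almost surely, no two arrivals coincide and no arrival coincides with a departure. Also, since the $F_i$ are continuous, no task finishes exactly at its deadline or at the start of an interruption. Off these null events, departure times and busy periods are continuous in the parameters, and success indicators are locally constant. Bounded convergence proves (a).

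(b) Raising the deadlines of a level by $z$ has the same effect in law as releasing its tasks $z$ earlier with unchanged absolute deadlines. Monotonicity follows from Lemma 1.

For strictness, let $j$ have the largest deadline in the level. There are support points $x_j\in(0,T_j)$ of $F_j$ and $x_i\in(0,T_i)$ of $F_i$. Choose
$$w\in\big(T_i-x_i,\ \min(T_j,\ T_i-x_i+z)\big).$$
After a long gap, with no other arrivals, class-$j$ tasks of size near $x_j$ can build a workload near $w$ within one busy period and without cancellation. A class-$i$ task of size near $x_i$ then fails. Releasing all these tasks $z$ earlier advances the busy period by $z$, and the task succeeds. This event has positive probability. ∎

*Proof of Lemma 3.* Insert a job of class $i$ with server set $S$. Let $W$ be its expected number of successes given all the other jobs. Adding another job $\xi$ changes $W$ by at most $\Delta(\xi)$, the number of servers that $\xi$ shares with $S$.

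The martingale representation for Poisson processes [19] writes $W-\mathrm EW$ as a compensated Poisson integral. Its integrand is the conditional mean of the change caused by adding $\xi$, so it is bounded by $\Delta(\xi)$. The exponential supermartingale gives, for $s>0$,
$$
\ln\mathrm Ee^{\pm s(W-\mathrm EW)}\le\int\big(e^{s\Delta}-1-s\Delta\big)\,d\pi,
$$
where $\pi$ is the intensity measure of the jobs.

For class $j$, $\Delta$ is hypergeometric with mean $\nu=r_ir_j/n$, so $\mathrm Ee^{s\Delta}\le\exp(\nu(e^s-1))$ by [20]. When $s(1+\nu)\le1$, the mean of the integrand is therefore $O(s^2\nu(1+\nu))$. There are $O(Kn/r_j)$ jobs of class $j$ on average, and $1+\nu\le2r_i/M$. The whole integral is thus $O(Ks^2r_i^2/M)$.

Take $s$ to be a small constant times $M/(Kr_i)$. Then
$$\mathrm P(|W-\mathrm EW|>\varepsilon r_i/3)\le2e^{-\Omega(M/K)},$$
which is negligible.

Given the other jobs, the inserted tasks succeed independently. By Hoeffding's inequality [20], their number of successes is within $\varepsilon r_i/3$ of $W$ w.o.p. Since $k_i/r_i\to\theta_i$, the conclusion holds for the inserted job, uniformly in its arrival time. The expected number of jobs is $O(Kn)$, so the Mecke formula extends it to all jobs. ∎
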